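\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\med}{med}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\X}{\mathcal{X}}
\allowdisplaybreaks

\title{What If, But Repeatedly:\\ Thresholds for Database Extraction in\\ Private Counterfactual Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private counterfactual retrieval (PCR), a user privately obtains the nearest of $M$ accepted records in $\{0,\ldots,R\}^d$. The user may declare up to $F$ features immutable and give the others integer weights up to $L_1$. We ask how far database privacy can be improved when the service is used repeatedly, among schemes that return the correct record on every input. First, we show that if $F\geq\log_2M$, then under every such scheme a user who follows the protocol can extract the entire database in $O(M^{7.2}dR)$ sessions. Extraction remains polynomial if the returned record is nearest only up to a constant factor. Second, we show that weights alone allow extraction in $\mathrm{poly}(M,d,\log R)\,e^{O(d/L_1)}$ sessions. Third, we construct databases showing that both the threshold and the exponent are right. Suppose that $R\geq2$, that $M$ is large, and that $dR$ is at most polynomial in $M$. For the best scheme, with no limit on communication, the logarithm of the worst-case number of sessions needed for extraction is $\Theta(\log M+d/L_1)$ when $F\leq(1-\varepsilon)\log_2M$ for a fixed $\varepsilon>0$, and $\Theta(\log M)$ when $F\geq\log_2M$.
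\end{abstract}

\section{Introduction}
An applicant who is rejected by a classifier can be shown the closest accepted record as a counterfactual explanation. Meel, Nomeir, Dissanayake, Dutta and Ulukus \cite{pcr} introduced private counterfactual retrieval (PCR), in which this record is obtained from non-colluding servers that learn nothing about the applicant. They also gave two extensions. In I-PCR, the user fixes a secret set of at most $F$ immutable features. In PCR+ and I-PCR+, the user attaches secret actionability weights between $1$ and $L_1$ to the features. Their design goal is to reduce what one session reveals about the database.

An institution answers many sessions, and user privacy prevents it from screening their inputs. The schemes of \cite{pcr} that are correct on all inputs reveal the whole database in $d+1$ sessions, where $d$ is the number of features (Remark~\ref{rem:source}). At the other extreme, a scheme may reveal nothing except the requested record and its index. We determine how much can be gained in this way. The answer is governed by $F$ and $L_1$, the two parameters that were introduced to make explanations more useful.

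\paragraph{Related Works:}
Recovering a hidden set of $M$ points from nearest neighbor queries in a fixed metric corresponds to $F=0$ and $L_1=1$. For binary features, Prabhu and Woodruff \cite{pw} use $\exp(\tilde O(\sqrt{d\log M}))$ queries, and \cite{quasi} improves this to a quasipolynomial bound. Black and So \cite{bs} show that the Euclidean ball requires $\exp(\Omega(d))$ queries even for two points. The case $F=0$, $L_1=1$ of our lower bound is the grid counterpart of their result, and we claim no novelty for it. Hiding some records behind others also drives the lower bounds of \cite{pw}. Other work on exploring a set through nearest neighbor queries includes \cite{hkmr,yan}.

If $F=d$, the user can walk down the prefix tree of the database in $O(MdR)$ sessions, where $R$ is the largest feature value. Searches of this kind are standard in hidden database crawling \cite{sheng}; see also the model with an extra query symbol in \cite{pw}. Weights above $R^2d$ can imitate immutability, which is how Single-Phase I-PCR works \cite{pcr}. For $F\approx\log_2M$, the halving argument of learning theory \cite{littlestone} shows that a short pattern of feature values leads to each unknown record, but trying all patterns costs $(dR)^{O(\log M)}$ sessions. Our first attack builds on halving and uses distances to avoid this enumeration. We are not aware of an earlier polynomial bound for $F=O(\log M)$, or of earlier bounds that track $L_1$. Our lower bound uses a strengthened covering array, obtained by the usual random construction \cite{ks}.

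Known attacks on counterfactual explanations include linkage \cite{goethals}, membership inference \cite{pawelczyk} and model extraction \cite{otto}. Here the target is the complete set of stored records.

\paragraph{Our Contributions:}
The attacks below apply to every scheme that is correct on all inputs, and the user never deviates from the protocol.
\begin{itemize}
\item With $\lceil\log_2M\rceil$ immutable features, every database can be extracted in $O(M^{7.2}dR)$ sessions. The cost stays polynomial under constant-factor approximate retrieval (Theorem~\ref{thm:halving}). About $2.41\log_2M$ immutable features reduce the cost of the exact case to $O(M^3dR\log M)$ (Theorem~\ref{thm:fast}).
\item Without immutable features, every database can be extracted in $\mathrm{poly}(M,d,\log R)\,e^{O(d/L_1)}$ sessions (Theorem~\ref{thm:weights}). Weights of order $d/\log M$ therefore already give a polynomial attack, far below the value $R^2d$ that imitates immutability.
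\item For $R\geq2$, we construct databases that resist extraction when only the outputs are revealed (Theorem~\ref{thm:lower}). For large $M$ with $dR\leq\mathrm{poly}(M)$, they require $e^{\Omega(\varepsilon^2d/L_1)}$ sessions whenever $F\leq(1-\varepsilon)\log_2M$. Hence the threshold $\log_2M$ has the right leading constant, and the exponent $d/L_1$ has the right order (Corollary~\ref{cor:main}).
\end{itemize}

Section~\ref{sec:form} sets up the problem. Sections~\ref{sec:imm} and~\ref{sec:weights} give the attacks, Section~\ref{sec:lower} gives the matching construction, and Section~\ref{sec:conc} concludes.

\paragraph{Notations:}
We write $[n]=\{1,\ldots,n\}$ and $[m:n]=\{m,\ldots,n\}$. The $k$th coordinate of $y$ is $y(k)$, its restriction to $\I$ is $y_\I$, and $\|y\|$ is its Euclidean norm. Information is measured in bits, and $h_2$ is the binary entropy function.

\section{Problem Formulation}\label{sec:form}
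Let $\X=[0:R]^d$ and $2\leq M\leq|\X|$. The servers store records $y_1,\ldots,y_M\in\X$. Repetitions are allowed, and $\D$ denotes the set of records. An \emph{admissible input} is a triple $u=(x,\I,w)$ with $x\in\X$, $\I\subseteq[d]$, $|\I|\leq F$ and $w\in[L_1]^d$. It assigns to each point $y$ the cost
\begin{align}
c_u(y)=\begin{cases}\sum_{k}w(k)\,(y(k)-x(k))^2,& y_\I=x_\I,\\ \infty,&\text{otherwise.}\end{cases}
\end{align}
Points of finite cost are \emph{feasible}. The \emph{output} for $u$ is $(\theta,y_\theta)$, where $y_\theta$ is a feasible record of minimum cost, or $\bot$ if no record is feasible. Ties go to the smallest index, although our attacks work for every tie-breaking rule. PCR is the case $F=0$, $L_1=1$. I-PCR has $L_1=1$, PCR+ has $F=0$, and I-PCR+ is the general case.

A \emph{session} comprises both steps of \cite{pcr}: finding $\theta$, and fetching $y_\theta$ by symmetric private information retrieval (SPIR). We consider schemes in which the user obtains the output for every admissible input and every database. The user follows the protocol, but may choose the inputs adaptively.

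\begin{definition}[Extraction complexity]
$T^*=T^*(M,d,R,F,L_1)$ is the least $T$ for which some randomized adaptive strategy, seeing only the outputs of $T$ sessions, determines $\D$ with probability at least $2/3$ for every database.
\end{definition}

\paragraph{The ideal scheme:}
Under every scheme, $T^*$ sessions suffice for extraction. There is also a scheme under which $T^*$ sessions are necessary in the worst case. Two servers tabulate the outputs of all admissible inputs as a vector $o$ over a large finite field, and run standard SPIR \cite{gikm,sj} on this table. The user draws a uniform vector $Z$ and sends $Z$ to one server and $Z+e_u$ to the other, where $e_u$ is the unit vector indexed by $u$. Each server returns the inner product of its query with $o$, plus a fresh uniform symbol $Z'$ that the servers share. Each query is uniform. The answers are a uniform symbol, and that symbol plus $o(u)$. Thus user privacy is perfect, and the user's view can be simulated from the inputs and outputs. We call this the \emph{ideal scheme}. We do not restrict its communication cost.

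\begin{remark}\label{rem:source}
Baseline PCR reveals $\|y_i-x\|^2$ for all $i$. So do both I-PCR schemes of \cite{pcr} when $\I=\emptyset$, and the weighted versions of these schemes when all weights are $1$. Since $\|y_i\|^2-\|y_i-e_k\|^2=2y_i(k)-1$, the inputs $x=0,e_1,\ldots,e_d$ reveal the database. Under Diff-PCR and Diff-PCR+, they reveal every $y_i-y_{i+1}$, and one fetched record then gives the rest. The masking schemes guarantee correctness only on a restricted set of inputs, so they lie outside our model.
\end{remark}

Table~\ref{tab} lists the bounds.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Scheme & Condition & Sessions for extraction\\ \hline
Those in Remark~\ref{rem:source} & none & at most $d+1$\\ \hline\hline
Any & $F\geq\log_2M$ & $O(M^{7.2}dR)$\\ \hline
Any & $F\geq\log_{4/3}(2M)$ & $O(M^3dR\log M)$\\ \hline
Any & none & at most $M^Ce^{Cd/L_1}d^2\log_2(R+1)$\\ \hline\hline
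Ideal & $F\leq(1-\varepsilon)\log_2M$ & $e^{\Omega(\varepsilon^2d/L_1)}$ in the worst case\\ \hline
\end{tabular}
\caption{Number of sessions for extracting the database. $C$ is an absolute constant. The last row assumes $R\geq2$, $dR\leq\mathrm{poly}(M)$ and large $M$.}
\label{tab}
\end{table}

All our attacks reduce to finding one new record, given the set $S$ of records found so far.

\begin{definition}[Exposure]
An input $u$ \emph{exposes} $z$ against $S$ if $z$ is feasible and $c_u(z)<c_u(y)$ for all $y\in S$. A \emph{$\gamma$-sampler} maps each $S\subseteq\X$ with $1\leq|S|<M$ to a random admissible input that exposes each fixed $z\in\X\setminus S$ with probability at least $\gamma$.
\end{definition}

Whenever a sampler below aborts or describes an inadmissible input, it returns a fixed admissible input instead.

\begin{lemma}\label{lem:reduce}
If a $\gamma$-sampler exists, then $T^*\leq1+3M/\gamma$. Moreover, a deterministic strategy always recovers $\D$ in $M+\lceil d\ln(R+1)/\gamma\rceil$ sessions.
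\end{lemma}

\begin{proof}
One session with $\I=\emptyset$ gives a first record. If an input exposes a point of $\D\setminus S$, its output is a new record. Drawing inputs from the sampler therefore reaches $S=\D$ after at most $(M-1)/\gamma$ further sessions in expectation. Markov's inequality gives the first claim.

For the second claim, call a session \emph{failed} if it returns no new record. Let $U$ be the set of points outside $S$ that have not been exposed in a failed session. Then $\D\setminus S\subseteq U$ at all times. By averaging, some input exposes at least a $\gamma$ fraction of $U$, and the strategy uses it. After $\lceil\ln|\X|/\gamma\rceil$ failed sessions, $U$ is empty. At most $M$ sessions do not fail.
\end{proof}

After the deterministic strategy has run, the leakage $I(\D;\text{user's view})$ equals $H(\D)$, for every distribution of the database.

\section{Extraction With Immutable Features}\label{sec:imm}
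All weights in this section are $1$.

\subsection{Median-Halving Attack}
For $\kappa\geq1$, call a service \emph{$\kappa$-approximate} if, whenever some record is feasible, it returns a record whose cost is at most $\kappa^2$ times the minimum.

\begin{theorem}\label{thm:halving}
If $F\geq\log_2M$, then $T^*=O(M^{7.2}dR)$. More generally, for such $F$, any $\kappa$-approximate service reveals $\D$ with probability at least $2/3$ in $O\big(M^{4+2\log_2(\kappa+2)}\,dR\log^2M\big)$ sessions.
\end{theorem}

For a nonempty $A\subseteq\X$, let $\med(A)\in\X$ be the coordinatewise lower median. If $v\neq\med(A)(k)$, then at most half of the points of $A$ have the value $v$ in coordinate $k$. The attack repeatedly fixes such a value. It copies the value from a known record, since guessing it blindly would cost a factor $d(R+1)$ in every step. Records that are far from the median are poor sources of such guesses, but they can be set aside, because they will lose on distance. Algorithm~\ref{alg} gives the sampler, with $f=\lceil\log_2M\rceil\leq F$.

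\begin{algorithm}[h]
\caption{Sampler for Theorem~\ref{thm:halving}}\label{alg}
\begin{algorithmic}[1]
\State Draw $J$ uniformly from $[0:f-1]$ and $b$ uniformly from $[0:J]$. Set $A_0=S$.
\For{$t=0,\ldots,J-1$}
\State Set $m_t=\med(A_t)$. Draw $y$ uniformly from $A_t$, and abort if $y=m_t$.
\State Draw $k_t=k$ with probability $(y(k)-m_t(k))^2/\|y-m_t\|^2$. Set $v_t=y(k_t)$.
\State Sort $B=\{y'\in A_t:y'(k_t)=v_t\}$ by increasing distance from $m_t$ (ties in a fixed order).
\State If $y$ has position $i$, let $A_{t+1}$ consist of the first $\min\{2i,|B|\}$ points of $B$.
\EndFor
\State Set $m_J=\med(A_J)$. Draw $(k_J,v_J)$ uniformly from $[d]\times[0:R]$.
\State Set $x=m_b$, and then overwrite $x(k_t)$ by $v_t$ for $t=0,\ldots,J$.
\State \Return $x$ and $\I=\{k_0,\ldots,k_J\}$.
\end{algorithmic}
\end{algorithm}

Fix $z\notin S$. For the analysis, let the loop run until it aborts, and regard $J$ as an independent choice of how many steps to use. Each completed step gives $1\leq|A_{t+1}|\leq|A_t|/2$. As $|S|<M$, at most $f-1$ steps are completed. Define
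\begin{align}
r_t=\|z-m_t\|,\qquad N_{t,k}=\{y\in A_t:\ y(k)=z(k),\ \|y-m_t\|\leq(\kappa+2)r_t\}.
\end{align}
Call step $t$ \emph{good} if $v_t=z(k_t)$ and $A_{t+1}\supseteq N_{t,k_t}$. Call $A_t$ \emph{terminal} if $N_{t,k}=\emptyset$ for some $k$.

\begin{lemma}\label{lem:terminal}
Let $\alpha=3+2\log_2(\kappa+2)$. Starting from a nonempty $A_t\subseteq S$, the loop reaches a terminal set through good steps with probability at least $|A_t|^{-\alpha}$.
\end{lemma}

\begin{proof}
We use induction on $a=|A_t|$. There is nothing to prove if $A_t$ is terminal, so assume that $n_k=|N_{t,k}|\geq1$ for all $k$. Then $r_t>0$, because $r_t=0$ would give $N_{t,k}\subseteq\{z\}\cap S=\emptyset$. Let $p_k=(z(k)-m_t(k))^2/r_t^2$, so that $\sum_kp_k=1$.

Fix $k$ with $p_k>0$. For each $y\in N_{t,k}$, the pair $(y,k)$ is drawn with probability at least $p_k/(a(\kappa+2)^2)$. In that case $v_t=z(k)$, and $N_{t,k}$ is an initial segment of the sorted list $B$. At least $n_k/2$ of these $y$ have a position $i\geq n_k/2$. For each of them the step is good, and $|A_{t+1}|\leq\min\{2n_k,a/2\}$. By induction, the remaining steps then succeed with probability at least $(2n_k)^{-1}(a/2)^{1-\alpha}$. The total probability is at least
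\begin{align}
\sum_k\frac{n_k}{2}\cdot\frac{p_k}{a(\kappa+2)^2}\cdot\frac{1}{2n_k}\Big(\frac2a\Big)^{\alpha-1}=\frac{2^{\alpha-1}}{4(\kappa+2)^2}\,a^{-\alpha}=a^{-\alpha}.
\end{align}
The argument also shows that a set that is not terminal has $a\geq2$, which covers the base case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halving}]
Consider the following event. Steps $0,\ldots,J-1$ are good, $N_{J,k_J}=\emptyset$, $v_J=z(k_J)$, and $r_b=\min_{t\leq J}r_t$. By Lemma~\ref{lem:terminal}, its probability is at least
\begin{align}
\gamma=\frac{1}{M^\alpha f^2\,d(R+1)}.
\end{align}
On this event, $x$ agrees with $z$ on $\I$ and with $m_b$ elsewhere. Hence $z$ is feasible and $\|z-x\|\leq r_b$.

Let $y\in S$ be feasible, so that $y$ agrees with $z$ on $\I$. Let $t\leq J$ be the last index with $y\in A_t$. Then $y\notin N_{t,k_t}$, either because step $t$ is good or because $t=J$. Since $y(k_t)=z(k_t)$, it follows that $\|y-m_t\|>(\kappa+2)r_t$. Therefore
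\begin{align}
\|y-x\|\geq\|y-m_t\|-\|m_t-z\|-\|z-x\|>(\kappa+1)r_t-r_b\geq\kappa\|z-x\|.
\end{align}
Thus $c_u(y)>\kappa^2c_u(z)$ for all $y\in S$. For $\kappa=1$ we have a $\gamma$-sampler, and Lemma~\ref{lem:reduce} applies with $\alpha+1<7.17$. For general $\kappa$, if $z\in\D$, a $\kappa$-approximate service must return a record outside $S$. The first part of the proof of Lemma~\ref{lem:reduce} then applies unchanged.
\end{proof}

\paragraph{Computation Complexity:}
The sets $A_t$ shrink geometrically, so one input is generated with $O(Md+M\log M)$ arithmetic operations.

\subsection{First-Exposure Attack}
A constant factor more immutable features gives a smaller exponent. The proof introduces the argument used in Section~\ref{sec:weights}.

\begin{theorem}\label{thm:fast}
If $F\geq\log_{4/3}(2M)$, then $T^*=O(M^3dR\log M)$.
\end{theorem}

\begin{proof}
Let $n=\lceil\log_{4/3}(2M)\rceil$ and fix $z\notin S$. Move the origin to a point $a\in S$ nearest to $z$, and let $r=\|z\|$.

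First suppose that we know $z$. Draw $k_1,k_2,\ldots$ independently, choosing $k$ with probability $z(k)^2/r^2$. Let $u_t$ be the input with $\I=\{k_1,\ldots,k_t\}$, and with $x$ equal to $z$ on $\I$ and to $0$ elsewhere. A point $y\in S$ prevents exposure exactly when $y_\I=z_\I$ and $\|y\|\leq r$. For $y\in S$ with $\|y\|\leq r$, let $\mu$ be the sum of $z(k)^2$ over the coordinates where $y$ and $z$ agree. The triangle inequality on the other coordinates gives $r\leq\|y-z\|\leq2\sqrt{r^2-\mu}$, so $\mu\leq3r^2/4$. Hence $u_n$ exposes $z$ with probability at least $1-M(3/4)^n\geq1/2$.

Stop at the first $t$ for which $u_t$ exposes $z$. We have $t\geq1$, because $a$ has cost $0$ under $u_0$. Since $u_{t-1}$ does not expose $z$, some $y\in S$ with $\|y\|\leq r$ agrees with $z$ on $k_1,\ldots,k_{t-1}$. On these coordinates, $y(k)^2/\|y\|^2\geq z(k)^2/r^2$.

The sampler, which does not know $z$, chooses $a,y\in S$ and $t\in[n]$ uniformly. It draws $t-1$ coordinates with probabilities $y(k)^2/\|y\|^2$ and copies their values from $y$. It then chooses the last coordinate and its value uniformly. It produces each stopped sequence of length at most $n$ with at least $1/(M^2nd(R+1))$ times the probability of that sequence in the process above. Summing over these sequences gives $\gamma\geq1/(2M^2nd(R+1))$, and Lemma~\ref{lem:reduce} finishes the proof.
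\end{proof}

\section{Extraction With User-Actionability}\label{sec:weights}
All inputs in this section have $\I=\emptyset$.

\begin{theorem}\label{thm:weights}
There is an absolute constant $C$ such that, for all values of the parameters,
\begin{align}
T^*\leq M^C\,e^{Cd/L_1}\,d^2\log_2(R+1).
\end{align}
\end{theorem}

A heavy weight penalizes a mismatch without forbidding it. A known record that still prevents exposure has paid a small total penalty, so it predicts the heavy coordinates of the input approximately. We use it as a noisy source for these coordinates.

Let $\tau=d/L_1+\ln M$. By Lemma~\ref{lem:reduce}, it is enough to give a sampler with
\begin{align}\label{eq:goal}
1/\gamma\leq e^{O(\tau)}d^2\log_2(R+1).
\end{align}
Since $\tau\geq\ln2$, the factor $e^{O(\tau)}$ absorbs constants.

\subsection{Quantization}
Fix $z\notin S$, and let $r\geq1$ be its distance from $S$. The sampler chooses $a\in S$ uniformly, and chooses $\rho$ uniformly among the powers of two in $[1,2R\sqrt d]$. We condition on $\|z-a\|=r$ and $r\leq\rho<2r$. This costs a factor
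\begin{align}\label{eq:guess}
M\big(2+\log_2(R\sqrt d)\big)=O\big(M\sqrt d\,\log_2(R+1)\big)
\end{align}
in probability. Move the origin to $a$, and set
\begin{align}
K=2^{16},\qquad\eta=2/K,\qquad s=\big\lceil\rho/(K\sqrt d)\big\rceil.
\end{align}
Let $v$ be obtained by rounding each coordinate of $z$ toward zero to a multiple of $s$. Then $|z(k)-v(k)|\leq s-1\leq\eta r/\sqrt d$, and hence
\begin{align}\label{eq:round}
\|v\|\leq r,\qquad\|z-v\|\leq\eta r,\qquad\|y-v\|\geq(1-\eta)r\quad\text{for all }y\in S.
\end{align}
Every vector that equals $v$ on some coordinates and $0$ on the others lies in the shifted grid.

\paragraph{The case $\tau\geq2^{-14}d$:}
By \eqref{eq:round}, the input $x=v$ with unit weights exposes $z$. The sampler chooses $x$ uniformly among the points of $(s\mathbb Z)^d$ of norm at most $\rho$. As $\rho/s\leq K\sqrt d$, their number is at most
\begin{align}
\sum_{j\in\mathbb Z^d}e^{d-\|j\|^2/K^2}\leq\big(e(1+\sqrt\pi K)\big)^d=e^{O(\tau)}.
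\end{align}
This proves \eqref{eq:goal}.

From now on, assume $\tau<2^{-14}d$. Set $W=\lfloor d/\tau\rfloor$ and $n=\lceil2^{24}\tau\rceil$. Then
\begin{align}\label{eq:param}
2^{14}\leq W\leq L_1,\qquad d/W\leq2\tau,\qquad Wn\leq2^{25}d.
\end{align}

\subsection{Exposing a Known Target}
For $J\subseteq[d]$, let $u_J$ be the input with $(x(k),w(k))=(v(k),W)$ for $k\in J$, and $(x(k),w(k))=(0,1)$ otherwise. Its cost function is
\begin{align}
c_J(y)=\sum_{k\notin J}y(k)^2+W\sum_{k\in J}(y(k)-v(k))^2.
\end{align}
For $|J|\leq n$, using $|v(k)|\leq|z(k)|$ and \eqref{eq:param}, we get
\begin{align}\label{eq:zcost}
c_J(z)\leq c_J(v)+\big(\|z\|^2-\|v\|^2\big)+2^{25}\eta^2r^2\leq c_J(v)+\frac{r^2}{16}\leq2r^2.
\end{align}

Generate a random word $\omega_1\cdots\omega_n$ as follows, starting from $J_0=\emptyset$. In step $t$, each $k\notin J_{t-1}$ is selected with probability $v(k)^2/\rho^2$, and at most one is selected. If $k$ is selected, then $\omega_t=(k,v(k))$ and $J_t=J_{t-1}\cup\{k\}$. With the remaining probability, $\omega_t$ is blank and $J_t=J_{t-1}$.

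\begin{lemma}\label{lem:expose}
The input $u_{J_n}$ exposes $z$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Fix $y\in S$ and write $g=y-v$. Define
\begin{align}
E=\{k:v(k)^2<r^2/(64d)\},\qquad B=\{k\notin E:|g(k)|\geq|v(k)|/8\},
\end{align}
and let $\mu(P)=\sum_{k\in P}v(k)^2$ for $P\subseteq[d]$.

Suppose first that $\mu(B)\leq r^2/32$. Then $\mu(B\cup E)\leq3r^2/64$. On $B\cup E$ we use $2|g(k)v(k)|\leq g(k)^2/2+2v(k)^2$. Elsewhere, $2|g(k)v(k)|\leq v(k)^2/4$. For every $J$, \eqref{eq:round} gives
\begin{align}
c_J(y)-c_J(v)\geq\|g\|^2-2\sum_k|g(k)v(k)|\geq\Big(\frac{(1-\eta)^2}{2}-\frac3{32}-\frac14\Big)r^2\geq\frac{r^2}{8}.
\end{align}
By \eqref{eq:zcost}, we always have $c_{J_n}(y)>c_{J_n}(z)$ in this case.

Now suppose that $\mu(B)>r^2/32$. If $\mu(J_n\cap B)\geq256r^2/W$, then
\begin{align}
c_{J_n}(y)\geq W\mu(J_n\cap B)/64\geq4r^2>c_{J_n}(z).
\end{align}
The target $256r^2/W$ is at most $r^2/64$. Until it is reached, each step therefore adds an element of $B$ with conditional probability at least $r^2/(64\rho^2)\geq2^{-8}$. Each such element contributes at least $r^2/(64d)$, so $2^{15}\tau\geq2^{14}d/W$ elements are enough. By the Chernoff bound, the target is missed with probability at most
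\begin{align}
\mathbb P\big(\mathrm{Bin}(n,2^{-8})<2^{15}\tau\big)\leq e^{-2^{13}\tau}\leq\frac1{2M}.
\end{align}
A union bound over $y\in S$ completes the proof.
\end{proof}

\subsection{Sampling Without the Target}
Stop the word at the first $t$ for which $u_{J_t}$ exposes $z$. As $c_\emptyset(a)=0$, we have $t\geq1$, and the last letter is not blank. Let $\Omega$ be the set of stopped words of length at most $n$ that can occur, and let $P(\omega)$ be the probability of $\omega$. Lemma~\ref{lem:expose} gives $\sum_{\omega\in\Omega}P(\omega)\geq1/2$.

Fix $\omega\in\Omega$ of length $t$, and let $J=J_{t-1}$. Since $u_J$ does not expose $z$, some $y\in S$ satisfies $c_J(y)\leq c_J(z)\leq2r^2$. For this $y$,
\begin{align}\label{eq:witness}
\sum_{k\in J}(y(k)-v(k))^2\leq\frac{2\rho^2}{W},\qquad\|y\|^2\leq c_J(y)+2\|v\|^2\leq4\rho^2.
\end{align}
The second bound uses $y(k)^2\leq2(y(k)-v(k))^2+2v(k)^2$ on $J$, together with $W\geq2$.

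For any $y$ with $\|y\|\leq2\rho$, define a distribution on letters by
\begin{align}
q_y(k,\xi)=\frac{\xi^2}{64K\rho^2}\exp\Big(-\frac{d(\xi-y(k))^2}{\rho^2}\Big),\qquad k\in[d],\ \xi\in s\mathbb Z,
\end{align}
with the remaining mass on the blank. To check that this is a distribution, put $\sigma=\rho/\sqrt d$ and $\lambda=(\xi-y(k))/\sigma$. Since $\xi^2\leq2y(k)^2+2\sigma^2\lambda^2$ and $\lambda^2\leq e^{\lambda^2/2}$,
\begin{align}
\sum_{\xi\in s\mathbb Z}\xi^2e^{-\lambda^2}\leq2\big(y(k)^2+\sigma^2\big)\sum_{\xi\in s\mathbb Z}e^{-\lambda^2/2}\leq6K\big(y(k)^2+\sigma^2\big).
\end{align}
Here the last sum is at most $1+\sqrt{2\pi}\,\sigma/s\leq3K$. Summing over $k$, the letters other than the blank have mass at most $6K\cdot5\rho^2/(64K\rho^2)<1/2$. In particular, the blank has mass at least $1/2$.

The sampler chooses $y$ uniformly among the points of $S$ of norm at most $2\rho$, and chooses $t\in[n]$ uniformly. It draws $t-1$ independent letters from $q_y$. It draws the last letter uniformly among the pairs $(k,\xi)$ with $\xi\in s\mathbb Z$ and $|\xi|\leq\rho$, of which there are at most $3Kd^{3/2}$. It sets $(x(k),w(k))=(\xi,W)$ for each letter $(k,\xi)$, and $(x(k),w(k))=(0,1)$ on the other coordinates.

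We have $P(\omega)\leq\prod_{k\in J}v(k)^2/\rho^2$. By \eqref{eq:witness}, the sampler therefore produces $\omega$ with probability at least
\begin{align}
\frac{(64K)^{-n}\,e^{-2d/W}}{Mn\cdot3Kd^{3/2}}\,P(\omega)\geq e^{-O(\tau)}d^{-3/2}P(\omega).
\end{align}
Every word in $\Omega$ describes an input that exposes $z$. Summing over $\Omega$ and including the factor \eqref{eq:guess} gives \eqref{eq:goal}. This proves Theorem~\ref{thm:weights}.

\begin{remark}
The constant $C$ given by this proof is very large. Theorem~\ref{thm:weights} establishes a growth rate and is not meant as a practical attack.
\end{remark}

\section{Databases That Resist Extraction}\label{sec:lower}
We now construct a set of public decoy records that, with high probability, answer every input on behalf of the other records.

\subsection{Decoy Construction}
\begin{theorem}\label{thm:lower}
Let $R\geq2$, $F\leq d/2$ and $0<\delta\leq1/2$. Define
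\begin{align}
M_0=\Big\lceil2^{11}\delta^{-2}(F+1)\ln(3d)\Big(\frac2{1-\delta}\Big)^F\Big\rceil,\qquad p=\exp\Big(-\frac{\delta^2d}{256L_1}\Big),
\end{align}
and suppose that $M>M_0$. There are fixed records $y_1,\ldots,y_{M_0}$ with the following property. Let the other records be independent and uniform on $\{0,2\lfloor R/2\rfloor\}^d$. Under the ideal scheme, any strategy with $T$ sessions receives an index above $M_0$ with probability at most $\beta=TMp$. If $\beta\leq1/2$, then
\begin{align}\label{eq:leak}
I(y_1,\ldots,y_M;\text{\rm user's view})\leq h_2(\beta)+\beta Md.
\end{align}
Moreover, $T^*\geq\frac13\exp\big(\delta^2d/(512L_1)\big)-1$.
\end{theorem}

We need two lemmas, which are proved in the Appendix.

\begin{lemma}\label{lem:cover}
There are $y_1,\ldots,y_{M_0}\in\{-1,0,1\}^d$ such that the following holds for every $\I$ with $|\I|\leq F$ and every $b\in\{-1,1\}^\I$. At least one $y_i$ equals $b$ on $\I$, and for each $k\notin\I$, the averages over all such $i$ satisfy
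\begin{align}\label{eq:avg}
\big|\operatorname{avg}\,y_i(k)\big|\leq\delta/16,\qquad\operatorname{avg}\,y_i(k)^2\leq1-3\delta/4.
\end{align}
\end{lemma}

\begin{lemma}\label{lem:easy}
For all values of the parameters, $T^*\geq(M-1)/3$. If $R\geq2$, $L_1=1$ and $d\geq\ell:=\lceil128\ln(dR)\rceil$, then also $T^*\geq dR/(9\ell)$, for every $F$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h=\lfloor R/2\rfloor$, and rescale every feature by $t\mapsto(t-h)/h$. This preserves the order of costs. The values $0,h,2h$ become $-1,0,1$, and every input satisfies $|x(k)|\leq2$. Take the decoys from Lemma~\ref{lem:cover}, and call the other records \emph{hidden}.

Fix an input $u$, and let $z$ be uniform on $\{-1,1\}^d$. Say that $z$ \emph{competes} if it is feasible and no decoy has a smaller cost. We claim that this has probability at most $p$. If $x_\I\notin\{-1,1\}^\I$, then $z$ is never feasible. Otherwise, let
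\begin{align}
V=\sum_{k\notin\I}w(k)\geq d/2,\qquad\bar c=\sum_{k\notin\I}w(k)\big(1+x(k)^2\big).
\end{align}
By \eqref{eq:avg}, the average cost of a feasible decoy is at most $\bar c-3\delta V/4+\delta V/4=\bar c-\delta V/2$. A feasible $z$ has cost $\bar c-2\sum_{k\notin\I}w(k)x(k)z(k)$, so it competes only if this sum is at least $\delta V/4$. We have $\sum_{k\notin\I}w(k)^2x(k)^2\leq4L_1V$. Hoeffding's inequality bounds the probability by
\begin{align}
\exp\Big(-\frac{(\delta V/4)^2}{8L_1V}\Big)=\exp\Big(-\frac{\delta^2V}{128L_1}\Big)\leq p.
\end{align}

Under the ideal scheme, we may regard the user's view as the outputs together with coins that are independent of the database. Fix the coins, and run the strategy on the decoys alone. The $T$ inputs of this reference run do not depend on the hidden records. The actual run coincides with it unless some hidden record competes on one of these inputs. That event has probability at most $TMp=\beta$, which proves the first claim.

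Given the coins, the outputs are described by one bit that says whether the two runs differ, followed by at most $Md$ bits specifying the hidden records if they do. Their conditional entropy is therefore at most $h_2(\beta)+\beta Md$. This proves \eqref{eq:leak}.

Finally, the guess for $\D$ in the reference run is correct only if it has at most $M$ points and contains $y_M$. This has probability at most $M2^{-d}\leq Mp$. Hence $(T^*+1)Mp\geq2/3$. Lemma~\ref{lem:easy} gives $T^*+1\geq M/3$. Multiplying the two bounds yields $(T^*+1)^2\geq2/(9p)$, and the last claim follows.
\end{proof}

\subsection{The Thresholds}
\begin{corollary}\label{cor:main}
Fix $\varepsilon\in(0,1)$ and $c\geq1$. Let $R\geq2$ and $dR\leq M^c$, and let $M$ be sufficiently large in terms of $\varepsilon$ and $c$. Then, for every $L_1\geq1$,
\begin{align}
\ln T^*=\begin{cases}\Theta(\ln M+d/L_1),&F\leq(1-\varepsilon)\log_2M,\\ \Theta(\ln M),&F\geq\log_2M,\end{cases}
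\end{align}
where the implied constants depend only on $\varepsilon$ and $c$.
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:weights} and~\ref{thm:halving}. Lemma~\ref{lem:easy} gives $\ln T^*=\Omega(\ln M)$. It remains to obtain the term $d/L_1$ in the first case. If $F>d/2$, then $d<2\log_2M$, and this term is absorbed by $\ln M$. Otherwise, take $\delta=\varepsilon/4$. As $1/(1-\delta)\leq2^{2\delta}$, we have $(2/(1-\delta))^F\leq M^{1-\varepsilon/2}$. Thus $M_0=o(M)$, and Theorem~\ref{thm:lower} applies.
\end{proof}

Since $M_0=o(M)$ in this construction, all but a vanishing fraction of the records are hidden.

\begin{remark}
Taking $\delta=1/(F+2)$ gives $M_0=O\big(2^F(F+2)^3\ln(3d)\big)$. Suppose that $L_1=1$, $M=d^{\Theta(1)}$ and $2\leq R\leq d^{O(1)}$. Then $T^*\geq\exp(\Omega(d/\log^2d))$ for all $F\leq\log_2M-4\log_2\log_2M-O(1)$, while $T^*$ is polynomial for $F\geq\log_2M$. The transition thus takes place within a window of $O(\log\log M)$ immutable features.
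\end{remark}

\begin{remark}
Under its stated conditions, the second part of Lemma~\ref{lem:easy} shows that the dependence on $dR$ in Theorems~\ref{thm:halving} and~\ref{thm:fast} is optimal up to a logarithmic factor.
\end{remark}

\section{Conclusion}\label{sec:conc}
We bounded how far the database privacy of PCR can be improved under repeated use. In the range of Corollary~\ref{cor:main}, and with $F\leq(1-\varepsilon)\log_2M$, the worst-case cost of extraction can be raised from at most $d+1$ sessions to $\exp(\Theta(\ln M+d/L_1))$, and no further. Once $\log_2M$ features may be immutable, every scheme that is correct on all inputs gives up every database in polynomially many sessions.

The attacks apply to all databases. The protection in Theorem~\ref{thm:lower} is more limited: it concerns specially built databases and users who follow the protocol, and it needs $R\geq2$. We have not determined the best exponent of $M$ above the threshold, or the constant in front of $d/L_1$ below it.

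\appendix
\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:cover}}
Draw all coordinates of all $y_i$ independently, equal to $0$ with probability $\delta$ and to each of $\pm1$ with probability $(1-\delta)/2$. Let $\Lambda=(F+1)\ln(3d)$, and fix $(\I,b)$. The number of points that match $b$ is binomial with mean at least $2^{11}\delta^{-2}\Lambda$. By the Chernoff bound, it is less than $2^{10}\delta^{-2}\Lambda$ with probability at most $e^{-2\Lambda}$.

Condition on the coordinates in $\I$, and suppose that $m\geq2^{10}\delta^{-2}\Lambda$ points match. For $k\notin\I$, their $k$th coordinates are independent, with mean $0$ and second moment $1-\delta$. By Hoeffding's inequality, \eqref{eq:avg} fails for this $k$ with probability at most
\begin{align}
2e^{-m\delta^2/512}+e^{-m\delta^2/8}\leq3e^{-2\Lambda}.
\end{align}
There are at most $(2d+1)^F\leq(3d)^F$ pairs $(\I,b)$. The total failure probability is therefore at most $(3d)^F(1+3d)(3d)^{-2F-2}<1$. \qed

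\subsection{Proof of Lemma~\ref{lem:easy}}
Suppose that two databases have different record sets. A successful strategy, run on both with the same coins, must see different outputs with probability at least $1/3$.

For the first claim, take $M$ distinct records. In $T$ sessions, some index $i\geq2$ is returned with probability at most $T/(M-1)$. Replacing $y_i$ by a copy of $y_1$ changes the run only if $i$ is returned. Hence $T/(M-1)\geq1/3$.

For the second claim, let $h=\lfloor R/2\rfloor\geq R/3$, and move the origin to $(h,\ldots,h)$. Every input then has $|x(k)|\leq2h$. Compare the database in which all records are $0$ with the one in which $y_M$ is replaced by a random point $z$. The support of $z$ is a uniform set of $\ell$ coordinates. Its entries there are independent and uniform on the integers with absolute value in $[h/2,h]$, of which there are at least $h$.

Fix an input. If $x(k)\neq0$ for some $k\in\I$, then $z$ is feasible with probability at most $\ell/(dh)$. Otherwise $0$ is feasible, and $z$ is returned only if $2x^Tz\geq\|z\|^2$. Applying Hoeffding's inequality to the signs of $z$, given its absolute values, bounds this probability by
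\begin{align}
e^{-\|z\|^2/(32h^2)}\leq e^{-\ell/128}\leq\frac{1}{dR}.
\end{align}
Thus each input of the run on the all-zero database has a different output on the second database with probability at most $3\ell/(dR)$. Hence $3\ell T/(dR)\geq1/3$. \qed

\end{document}
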